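# A Short Proof of the Non-Asymptotic Guarantees for Fast Sparse Least-Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the error bounds of Yang, Zhang, Lin and Jin for sparse least-squares regression on data compressed by a Johnson-Lindenstrauss (JL) transform. The elastic net and the LASSO are both handled by *one inequality*, obtained by subtracting two optimality conditions. The uniform deviation bound behind the sample complexity follows from *one rounding step*, with no covering argument. The elastic net theorem is proved as originally stated, with smaller constants. The LASSO theorem is false with the eigenvalue constant as originally printed, and we give a counterexample. We prove it, at the claimed rate, with the usual restricted eigenvalue over a cone. We also treat the *Dantzig selector*.

## 1 Introduction

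For data $X\in\mathbb R^{n\times d}$, targets $y\in\mathbb R^n$ and parameters $\lambda,\tau\ge0$, sparse least-squares regression asks for

$$
w_*\in\arg\min_{w\in\mathbb R^d}\ \frac1{2n}\|Xw-y\|_2^2+\frac\lambda2\|w\|_2^2+\tau\|w\|_1 . \tag{1}
$$

The case $\lambda>0$ is the elastic net and the case $\lambda=0$ is the LASSO. Yang, Zhang, Lin and Jin [1] compress the data with a JL transform $A\in\mathbb R^{m\times n}$, raise the $\ell_1$ penalty by some $\sigma>0$, and compute

$$
\widehat w_*\in\arg\min_{w\in\mathbb R^d}\ \frac1{2n}\|A(Xw-y)\|_2^2+\frac\lambda2\|w\|_2^2+(\tau+\sigma)\|w\|_1 . \tag{2}
$$

Their main result says that if $w_*$ is $s$-sparse, then $\|\widehat w_*-w_*\|_p$ decays like $s^{1/p}\sqrt{\log(d)/m}$ for $p=1,2$. **We reprove this result using only the JL property and first-order optimality.** Our treatment differs from [1] in three ways.

- **One argument covers both regularizers.** For the elastic net, [1] compares objective values along a specially constructed subgradient. For the LASSO, it adds a second variational argument and a further lemma. We read off both theorems, in both norms, from inequality (4) below.

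- **No net is needed.** To control the compressed Gram matrix, [1] imports a convex hull lemma, an entropy estimate and a decomposition of sparse vectors, and then uses two net-approximation lemmas. We replace these five ingredients by a rounding formula and a binomial coefficient. The constant drops from $16$ to $4$.

- **The LASSO hypothesis is corrected.** Theorem 3 of [1] defines its restricted eigenvalue over exactly sparse vectors. With that definition the theorem is false, so we do not prove it verbatim. We take the minimum over the cone that contains the error, which is the property the proof in [1] actually uses.

Section 2 discusses earlier work. Sections 3 and 4 state the results, numbered as in [1], and Section 5 gives the counterexample. The proofs of the guarantees are in Appendices A and B.

## 2 Related Work

**Sparse Recovery Analysis.** Inequalities that confine the LASSO error to a cone are classical [4, 5], as is the use of monotonicity of the subdifferential [6]. Closest to our deterministic step, van de Geer [7, Lemma 11.15] subtracts the optimality conditions of a noisy and a noiseless LASSO with different penalties. It is also known that positivity of sparse eigenvalues is weaker than the restricted eigenvalue condition [8]. *We apply the subtraction to the pair (1) and (2), and show that the gap between the two conditions affects the conclusion of [1] as well as its proof.*

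**Approximate Least-squares Regression.** Zhou, Lafferty and Wasserman [9] studied the compressed LASSO asymptotically. Guarantees on the objective value appear in [10, 11], and sketching with general regularizers is studied in [12]. The analysis in [1] builds on a companion paper about classification [2]. A later journal article [3] covers both settings. We have not consulted its full text, so our comparisons are with [1] and [2]. *We keep the estimator and the error measure of [1] and change the proof.*

**The JL Transforms.** The usual route from the JL lemma [13, 14] to a bound over all sparse vectors is a net argument [15]. The extension to approximately sparse vectors in [1, 2] uses lemmas of Plan and Vershynin [16]. Replacing a vector by a random sparse vector with the same mean is Maurey's empirical method [17], which Oliveira [18] applied to restricted eigenvalues. Bounding a bilinear form through the convex hull of lattice points appears in Feige and Ofek [19]. *We combine these two ideas by rounding with Madow's systematic sampling [20], which controls the $\ell_1$ and $\ell_2$ norms for every outcome and so leaves no error term.*

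## 3 A Short Analysis of Fast Sparse Least-Squares Regression

**Notations:** We fix a minimizer $w_*$ of (1) before $A$ is drawn, and $\widehat w_*$ is any minimizer of (2). The support $S$ of $w_*$ has at most $s$ elements, where $s\ge1$ is an integer. The columns $\bar x_j$ of $X$ satisfy $\|\bar x_j\|_2\le R$, and the residual $e=Xw_*-y$ satisfies $\|e\|_2\le\eta$. Throughout, $0<\delta<1/2$. Put

$$
G=\frac1nX^\top X,\qquad \widehat G=\frac1nX^\top A^\top AX,\qquad q=\frac1nX^\top(A^\top A-I)e .
$$

For an integer $k\ge1$, let $\phi_{\min}(k)$ and $\phi_{\max}(k)$ be the minimum and maximum of $w^\top Gw$ over $k$-sparse unit vectors. As in [1], define

$$
\mathcal K_k=\{w\in\mathbb R^d:\|w\|_2\le1,\ \|w\|_1\le\sqrt k\},\qquad \rho(k)=\max_{w\in\mathcal K_k}|w^\top(\widehat G-G)w| .
$$

The elastic net needs no condition on $X$. The LASSO needs the following one.

**Assumption 1** (restricted eigenvalue at level $k$).

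$$
\psi(k):=\min\{w^\top Gw:\ \|w\|_2=1,\ \|w\|_1\le\sqrt k\}>0 .
$$

Up to normalization, this is the constant used in [2] and [10]. By homogeneity,

$$
v^\top\widehat Gv\ge\big(\psi(k)-\rho(k)\big)\|v\|_2^2\qquad\text{whenever }\|v\|_1\le\sqrt k\,\|v\|_2 . \tag{3}
$$

**Geometric Interpretation.** Compression shifts the gradient of the loss at $w_*$ by $q$. If $\sigma>\|q\|_\infty$, the added penalty outweighs this shift on every coordinate outside $S$. Only the coordinates in $S$ can then drive the error $v=\widehat w_*-w_*$. The precise statement, which holds for every matrix $A$ and every $\lambda\ge0$, is

$$
v^\top\widehat Gv+\lambda\|v\|_2^2+(\sigma-\|q\|_\infty)\|v\|_1\ \le\ 2\sigma\sqrt s\,\|v\|_2 . \tag{4}
$$

It is proved in Appendix A.1.

### 3.1 JL Transforms

**Lemma 1** (JL lemma [13, 14]). *There is a universal constant $c$ with the following property. For all $m,n$ there is a random $m\times n$ matrix $A$ such that, for each fixed $x\in\mathbb R^n$ and each $\exp(-m)\le\delta<1/2$, with probability at least $1-\delta$,*

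$$
\big|\|Ax\|_2^2-\|x\|_2^2\big|\le c\sqrt{\frac{\log(1/\delta)}m}\,\|x\|_2^2 . \tag{5}
$$

As in [1], property (5) is all we assume about $A$. It is needed only at the failure probabilities at which we invoke it. For Theorems 2–4 this is the single value $\delta/(2d)$.

### 3.2 Theoretical Guarantees

Randomness enters through two lemmas.

**Lemma 2.** *With probability at least $1-\delta$,*

$$
\|q\|_\infty\le\frac{c\eta R}n\sqrt{\frac{\log(2d/\delta)}m}.
$$

**Lemma 3.** *For each integer $1\le k\le d$, with probability at least $1-\delta$,*

$$
\rho(k)\le4c\,\phi_{\max}(k)\sqrt{\frac{\log(2/\delta)+2k\log(9d/k)}m}.
$$

**Remark:** Lemma 3 implies its counterpart in [1], where the bound is $16c\,\phi_{\max}(k)\sqrt{(\log(1/\delta)+2k\log(36d/k))/m}$. Lemma 2 is proved by polarization, as in [1]. The union bound there also produces $\log(2d/\delta)$, although the factor $2$ is dropped from the statement.

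**Theorem 2** (Optimization Error for Elastic Net). *Let $\lambda>0$ and $\sigma\ge\frac{2c\eta R}n\sqrt{\frac{\log(d/\delta)}m}$. With probability at least $1-\delta$,*

$$
\|\widehat w_*-w_*\|_2\le\frac{2\sigma\sqrt s}\lambda,\qquad \|\widehat w_*-w_*\|_1\le\frac{4\sigma s}\lambda .
$$

*In particular, if $\sigma$ is within a constant factor of its lower bound, then for $p=1,2$,*

$$
\|\widehat w_*-w_*\|_p=O\left(\frac{\eta R}{n\lambda}\sqrt{\frac{s^{2/p}\log(d/\delta)}m}\right).
$$

**Remark:** This is Theorem 2 of [1], under the same hypotheses. The proof there gives the constants $3$ and $12$ in place of $2$ and $4$.

**Theorem 3** (Optimization Error for LASSO). *Let $\lambda\ge0$, $\sigma\ge\frac{2c\eta R}n\sqrt{\frac{\log(2d/\delta)}m}$ and $\Lambda=\psi(16s)-\rho(16s)$. With probability at least $1-\delta$, if $\Lambda>0$ then*

$$
\|\widehat w_*-w_*\|_p\le\frac{2\sigma s^{1/p}}{\lambda+\Lambda},\qquad p=1,2 .
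$$

*In particular, if $\lambda=0$ and $\sigma$ is within a constant factor of its lower bound, the error is $O\Big(\frac{\eta R}{n\Lambda}\sqrt{s^{2/p}\log(d/\delta)/m}\Big)$.*

**Remark:** (i) The statement in [1] has $\phi_{\min}(16s)-2\rho(16s)$ in place of $\Lambda$. The factor $2$ in front of $\rho$ is unnecessary, while Section 5 shows that $\phi_{\min}$ cannot replace $\psi$.

(ii) For the sample complexity, let $k=\min(16s,d)$ and note that $\mathcal K_{16s}=\mathcal K_k$. Under Assumption 1, Lemma 3 gives $\Lambda\ge\psi(k)/2$ with probability at least $1-\delta$ once

$$
m\ge64c^2\left(\frac{\phi_{\max}(k)}{\psi(k)}\right)^2\big(\log(2/\delta)+2k\log(9d/k)\big).
$$

The error is then at most $4\sigma s^{1/p}/\psi(k)$ with probability at least $1-2\delta$.

(iii) The case $\lambda>0$ gives the improvement from $\lambda$ to $\lambda+\Lambda$ remarked on in [1].

(iv) With the slightly smaller threshold for $\sigma$ in Theorem 2, the same proof works with level $64s$ and constant $4$.

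## 4 Dantzig Selector under JL Transforms

Let $w_*^D$ be a fixed Dantzig selector [21], that is, a minimizer of $\|w\|_1$ subject to $\frac1n\|X^\top(Xw-y)\|_\infty\le\tau$. Following [1], let $\widehat w_*^D$ minimize $\|w\|_1$ subject to

$$
\frac1n\|X^\top A^\top A(Xw-y)\|_\infty\le\tau+\sigma . \tag{6}
$$

In the next theorem and its proof, $S,s,e,\eta$ and $q$ refer to $w_*^D$.

**Theorem 4** (Optimization Error for Dantzig Selector). *Let $\sigma\ge\frac{c\eta R}n\sqrt{\frac{\log(2d/\delta)}m}$ and $\Lambda=\psi(4s)-\rho(4s)$. With probability at least $1-\delta$, if $\Lambda>0$ then*

$$
\|\widehat w_*^D-w_*^D\|_p\le\frac{8(\tau+\sigma)s^{1/p}}\Lambda,\qquad p=1,2 .
$$

**Remark:** Here too $\psi$ replaces the $\phi_{\min}$ of [1]. The deterministic argument is that of [1]. The simplification lies in Lemma 3, which tells us when $\Lambda>0$.

## 5 A Counterexample

This section explains the change of hypothesis in Theorem 3. None of the results above depends on it.

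Lemma 4 of [1] asserts that the lower bound $\phi_{\min}(16s)$ applies to the error vector because that vector lies in the cone $\|v\|_1\le4\sqrt s\|v\|_2$. However, a lower bound on sparse vectors does not extend to this cone, and the resulting theorem fails.

**Proposition 5.** *Fix $\delta<1/4$, let $m$ be sufficiently large in terms of $c$ and $\delta$, and let $n\ge17$. For every $K>0$ there is a LASSO instance with $d=17$, $s=1$ and $X$ of full column rank for which the following holds. Take $\sigma=\frac{2c\eta R}n\sqrt{\frac{\log(d/\delta)}m}$ and any JL transform. With probability at least $1-3\delta$,*

$$
\Lambda_0:=\phi_{\min}(16)-2\rho(16)>0\qquad\text{and}\qquad\|\widehat w_*-w_*\|_p\ge\frac{K\sigma}{\Lambda_0},\quad p=1,2 .
$$

*Proof.* Let $u=(-116,1,\dots,1)^\top\in\mathbb R^{17}$, so that $\|u\|_1=132$ and $\mathbf 1^\top u=-100$. Put $\beta=\|u\|_2^{-2}$. For $0<\gamma<1$, choose $X$ with

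$$
G=I-(1-\gamma)\beta\,uu^\top .
$$

The eigenvalues of $G$ are $1$ and $\gamma$, and $u^\top Gu=\gamma/\beta$. A $16$-sparse unit vector $w$ misses a coordinate, so $(u^\top w)^2\le\|u\|_2^2-1$. Hence $\phi_{\min}(16)\ge\beta$ for every $\gamma$.

Fix $\tau>0$ and set $e=-\tau XG^{-1}\mathbf 1$, $\eta=\|e\|_2$ and $R=\sqrt n$. These determine $\sigma$. Now set

$$
t=\frac{\beta\sigma}{2\gamma},\qquad w_*=(116t,0,\dots,0)^\top,\qquad y=Xw_*-e .
$$

We have $\frac1nX^\top e+\tau\mathbf 1=0$ and $\mathbf 1\in\partial\|w_*\|_1$. So $w_*$ is the unique solution of (1) with $\lambda=0$.

Apply Lemma 2, Lemma 3, and (5) with $x=Xu$. For $m$ large, independently of $\gamma$, they give with probability at least $1-3\delta$

$$
\|q\|_\infty\le\tfrac34\sigma,\qquad\rho(16)\le\beta/4,\qquad u^\top\widehat Gu\le2\gamma/\beta .
$$

In particular $\Lambda_0\ge\beta/2$.

Let $F$ be the objective of (2). Its quadratic part has gradient $q-\tau\mathbf 1$ at $w_*$, and $\|w_*+v\|_1-\|w_*\|_1\ge\mathbf 1^\top v$. Therefore, for every $v$,

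$$
F(w_*+v)-F(w_*)\ \ge\ \tfrac12v^\top\widehat Gv+(q+\sigma\mathbf 1)^\top v\ \ge\ -2\sigma\|v\|_1 .
$$

The first inequality is an equality when $w_*+v$ has nonnegative entries. This is the case for $v=tu$, so

$$
F(\widehat w_*)-F(w_*)\le F(w_*+tu)-F(w_*)\le\frac{\gamma t^2}\beta+(99-100)\sigma t=-\frac{\sigma t}2 .
$$

The two displays give $\|\widehat w_*-w_*\|_1\ge t/4$, and hence $\|\widehat w_*-w_*\|_2\ge t/17$. Thus $\Lambda_0\|\widehat w_*-w_*\|_p/\sigma\ge\beta^2/(68\gamma)$, which exceeds $K$ when $\gamma$ is small. ∎

The same construction works for any larger constant in the definition of $\sigma$.

Sparse eigenvalues do suffice at a higher sparsity level, as in [5]. The following form of that fact, proved in Appendix B.3, lets one apply Theorem 3 from $\phi_{\min}$ and $\phi_{\max}$ alone.

**Proposition 6.** *Let $r,k\le d$ be positive integers with $\phi_{\min}(k)>0$ and $k\ge36r\,\phi_{\max}(k)/\phi_{\min}(k)$. Then $\psi(r)\ge\phi_{\min}(k)/4$.*

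## 6 Conclusions

We have derived the guarantees for compressed sparse least-squares regression from one subtraction of optimality conditions and one rounding step. The elastic net bound of [1] holds as stated. The LASSO bound fails under the printed sparse eigenvalue condition. Under the cone form of that condition, it and the Dantzig selector bound hold at the claimed rates.

## A Proofs of Main Theorems

### A.1 Proof of Inequality (4) and Theorem 2

Let $v=\widehat w_*-w_*$. By optimality in (1) and (2), there are $g\in\partial\|w_*\|_1$ and $\widehat g\in\partial\|\widehat w_*\|_1$ with

$$
\tfrac1nX^\top e+\lambda w_*+\tau g=0,\qquad \tfrac1nX^\top A^\top A(e+Xv)+\lambda\widehat w_*+(\tau+\sigma)\widehat g=0 .
$$

Subtract the first equation from the second and take the inner product with $v$:

$$
v^\top\widehat Gv+\lambda\|v\|_2^2+q^\top v+\tau(\widehat g-g)^\top v+\sigma\,\widehat g^\top v=0 .
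$$

Here $q^\top v\ge-\|q\|_\infty\|v\|_1$, and $(\widehat g-g)^\top v\ge0$ because subgradients of a convex function are monotone. For $j\notin S$ we have $v_j=\widehat w_{*j}$, so $\widehat g_jv_j=|v_j|$. For $j\in S$ we have $\widehat g_jv_j\ge-|v_j|$. Hence

$$
\widehat g^\top v\ge\|v\|_1-2\|v_S\|_1\ge\|v\|_1-2\sqrt s\,\|v\|_2 ,
$$

and (4) follows.

Since $\log(2d/\delta)\le2\log(d/\delta)$, Lemma 2 gives $\|q\|_\infty\le\sigma/\sqrt2\le3\sigma/4$ with probability at least $1-\delta$. Dropping the nonnegative term $v^\top\widehat Gv$ from (4), we get

$$
0\le\frac\sigma4\|v\|_1\le2\sigma\sqrt s\,\|v\|_2-\lambda\|v\|_2^2\le\frac{\sigma^2s}\lambda ,
$$

where the last step maximizes the quadratic in $\|v\|_2$. Nonnegativity of the quadratic gives the $\ell_2$ bound, and its maximum gives the $\ell_1$ bound. ∎

### A.2 Proof of Theorem 3

By Lemma 2, $\|q\|_\infty\le\sigma/2$ with probability at least $1-\delta$. Then (4) gives $\|v\|_1\le4\sqrt s\,\|v\|_2$, so (3) applies with $k=16s$. Substituting it into (4),

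$$
0\le\frac\sigma2\|v\|_1\le2\sigma\sqrt s\,\|v\|_2-(\lambda+\Lambda)\|v\|_2^2\le\frac{\sigma^2s}{\lambda+\Lambda}.
$$

Both bounds follow as before. ∎

### A.3 Proof of Theorem 4

Let $v=\widehat w_*^D-w_*^D$. On the event of Lemma 2, $\frac1n\|X^\top A^\top Ae\|_\infty\le\tau+\|q\|_\infty\le\tau+\sigma$, so $w_*^D$ satisfies (6). Hence

$$
0\ge\|\widehat w_*^D\|_1-\|w_*^D\|_1\ge\|v\|_1-2\|v_S\|_1,
$$

which gives $\|v\|_1\le2\sqrt s\,\|v\|_2$. Both vectors satisfy (6), so $\|\widehat Gv\|_\infty\le2(\tau+\sigma)$. By (3),

$$
\Lambda\|v\|_2^2\le v^\top\widehat Gv\le2(\tau+\sigma)\|v\|_1\le4(\tau+\sigma)\sqrt s\,\|v\|_2 .
$$

Thus $\|v\|_2\le4(\tau+\sigma)\sqrt s/\Lambda$ and $\|v\|_1\le8(\tau+\sigma)s/\Lambda$. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 2

Put $E=A^\top A-I$. For unit vectors $a,b$,

$$
4a^\top Eb=(a+b)^\top E(a+b)-(a-b)^\top E(a-b),\qquad\|a+b\|_2^2+\|a-b\|_2^2=4 .
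$$

Given at most $N$ fixed pairs $(a,b)$ of nonzero vectors, normalize them and apply (5) to each $a\pm b$ with failure probability $\delta/(2N)$. With probability at least $1-\delta$, every pair then satisfies

$$
|a^\top Eb|\le c\sqrt{\frac{\log(2N/\delta)}m}\,\|a\|_2\|b\|_2 . \tag{7}
$$

Pairs containing a zero vector satisfy (7) trivially. Lemma 2 is the case of the $d$ pairs $(\bar x_j,e)$. ∎

### B.2 Proof of Lemma 3

Consider the finite set

$$
\mathcal N=\big\{z/\sqrt k:\ z\in\mathbb Z^d,\ \|z\|_1\le k,\ \|z\|_2\le2\sqrt k\big\}.
$$

Each $a\in\mathcal N$ is $k$-sparse and has $\|a\|_2\le2$, so $\|Xa\|_2\le2\sqrt{n\phi_{\max}(k)}$. The positive and negative parts of $z$ form $2d$ nonnegative integers with sum at most $k$. Therefore $|\mathcal N|\le\binom{2d+k}k\le\binom{3d}k\le(9d/k)^k$. We claim that

$$
\mathcal K_k\subseteq\operatorname{conv}\mathcal N . \tag{8}
$$

Let $w\in\mathcal K_k$ and $u=\sqrt k\,w$, so that $\|u\|_1\le k$ and $\|u\|_2\le\sqrt k$. Both sets in (8) are invariant under sign changes of coordinates, so we may assume $u\ge0$. Let $t_0=0$ and $t_j=u_1+\dots+u_j$. Draw $U$ uniformly from $[0,1)$ and round the partial sums:

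$$
z_j=\lfloor t_j+U\rfloor-\lfloor t_{j-1}+U\rfloor .
$$

The $z_j$ are integers with $0\le z_j\le u_j+1$, and their sum telescopes to $\lfloor t_d+U\rfloor\le k$. At most $k$ of them are nonzero, so $\|z\|_2\le\|u\|_2+\sqrt k\le2\sqrt k$. Thus $z/\sqrt k\in\mathcal N$ for every $U$. Since $\mathbb E\lfloor t+U\rfloor=t$ for all real $t$, the mean of $z/\sqrt k$ is $w$. This proves (8).

By (8) and bilinearity,

$$
\rho(k)\le\max_{a,b\in\mathcal N}|a^\top(\widehat G-G)b|=\frac1n\max_{a,b\in\mathcal N}|(Xa)^\top E(Xb)| .
$$

Applying (7) to the pairs $(Xa,Xb)$, with $N=(9d/k)^{2k}$, completes the proof. ∎

### B.3 Proof of Proposition 6

Let $\|w\|_2=1$ and $\|w\|_1\le\sqrt r$, and put $\alpha=\sqrt{r/k}\le1/6$. Obtain $h$ from $w$ by setting its $k$ largest entries in absolute value to zero. Then $\|h\|_1\le\alpha\sqrt k$ and $\|h\|_\infty\le\sqrt r/k$, so $\|h\|_2^2\le\|h\|_1\|h\|_\infty\le\alpha^2$.

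Hence $h\in\alpha\mathcal K_k$, and (8) gives $\|Xh\|_2\le2\alpha\sqrt{n\phi_{\max}(k)}$. The vector $w-h$ is $k$-sparse and has norm at least $1-\alpha$. Therefore

$$
\frac{\|Xw\|_2}{\sqrt n}\ge(1-\alpha)\sqrt{\phi_{\min}(k)}-2\alpha\sqrt{\phi_{\max}(k)}\ge\sqrt{\phi_{\min}(k)}-3\alpha\sqrt{\phi_{\max}(k)}\ge\tfrac12\sqrt{\phi_{\min}(k)} .
$$

Squaring gives the claim. ∎
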